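\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\cpr}{\operatorname{rank}_{\rm cp}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{con}[theorem]{Construction}
\numberwithin{equation}{section}

\begin{document}

\title{The cp-Rank of Ternary Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan, Nie and Zhou proved that the cp-rank of a completely positive binary tensor equals the rank $r$ of its middle flattening. We prove the optimal counterpart for ternary tensors: the cp-rank lies between $r$ and $3r$, and the constant $3$ cannot be lowered. When the flattening is singular, we give a sharper bound that contains the binary formula. The largest cp-rank of a ternary tensor of order $d$ is shown to be $\frac38d^2+O(d)$. The main step is to construct, for every $k$, a nonnegative ternary form of degree $2k$ with exactly $\frac32k(k-1)+1$ real zeros. Thus Petrovsky's upper bound on this number is attained in every degree.
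\end{abstract}

\maketitle

\section{Introduction}

Write $\mathrm{S}^d(\re^n)$ for the space of real symmetric tensors of order $d\ge2$ and dimension $n$. Such a tensor is {\it binary} if $n=2$ and {\it ternary} if $n=3$. It is {\it completely positive} (CP) if it has a {\it cp-decomposition}
\[
\mA=v_1^{\otimes d}+\cdots+v_N^{\otimes d},\qquad v_1,\ldots,v_N\in\re^n_+ .
\]
The least possible $N$ is the {\it cp-rank}, denoted $\cpr(\mA)$. Let $r_j$ be the rank of $\mA$ when it is viewed as an $n^j\times n^{d-j}$ matrix, called a {\it flattening}. Throughout the paper,
\[
s:=\lfloor d/2\rfloor,\qquad r:=r_s,\qquad h:=r_s-r_{s-1}.
\]
Every CP tensor satisfies $\cpr(\mA)\ge r$.

Fan, Nie and Zhou \cite{FNZ} characterized CP binary tensors by two linear matrix inequalities. Their main theorems \cite[Theorems 3.2 and 3.4]{FNZ} show that
\begin{equation}\label{eq:binary}
\cpr(\mA)=r\qquad\text{for every CP binary tensor,}
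\end{equation}
and decide when a shortest cp-decomposition is unique. They left the cp-ranks in higher dimensions open.

For ternary tensors, the cp-rank is the least number of atoms in a truncated moment problem on a triangle. Formula \eqref{eq:binary} remains true when $h=0$, by flat extension theory \cite{CF05}. Without the support constraint, Blekherman \cite{Ble} proved an analogue of \eqref{eq:binary} for small $r$, and the case $h=1$ was recently studied in \cite{CEIZ}. The standard matrix inequalities no longer characterize complete positivity when $n=3$ and $d\ge3$ \cite{GNP}. Bounds on the number of atoms in terms of $d$ alone can be found in \cite{dDK,dDS,Rez,RS}.

The best of these bounds depend on a classical quantity, studied by Choi, Lam and Reznick \cite{CLR}: the largest finite number $B_k$ of real projective zeros of a nonnegative ternary form of degree $2k$. Petrovsky's inequality \cite{Pet} gives $B_k\le\frac32k(k-1)+1$. Equality was known only for small $k$. The best earlier construction that we know, due to Brugall\'e, Degtyarev, Itenberg and Mangolte \cite{BDIM}, has $\frac43k^2+O(k)$ zeros. These results place the largest ternary cp-rank asymptotically between $\frac13d^2$ and $\frac38d^2$.

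This paper determines what becomes of \eqref{eq:binary} in dimension three. Our main result, Theorem~\ref{thm:main}, is that
\[
r\le\cpr(\mA)\le 3r\qquad\text{for every CP ternary tensor,}
\]
that the constant $3$ is optimal, and that the largest cp-rank in order $d$ is $\frac38d^2+O(d)$. If $r$ is less than its largest possible value $\binom{s+2}{2}$, we prove the finer estimate
\[
\cpr(\mA)\le r+\tfrac12h(h+d-2s).
\]
It is attained for every even $h\le s$. Moreover, $\cpr(\mA)=r$ when $h\le1$, which includes \eqref{eq:binary}. The optimality of the constant $3$ comes from Theorem~\ref{thm:zeros}, which gives
\[
B_k=\tfrac32k(k-1)+1\qquad\text{for all }k\ge1 .
\]

The upper bounds adapt arguments of Riener and Schweighofer \cite{RS}. Passing from zeros of nonnegative forms to lower bounds on the number of atoms is standard \cite{dDK,Rez}. Our gluing of polynomials is a direct version of patchworking in the sense of Viro \cite{Viro} and Shustin \cite{Shu}, whose deformation patterns also involve Chebyshev polynomials. Perturbations of double curves are used in \cite{BDIM}. The new ingredients are the local model of Lemma~\ref{lem:model} and the way its copies are arranged.

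Section~\ref{sc:pre} collects the background. The upper bounds are proved in Section~\ref{sc:upper}. Section~\ref{sc:max} contains the construction and the main theorem. Examples follow in Section~\ref{sc:ex}, and Section~\ref{sc:con} describes what remains open.

\section{Preliminaries}\label{sc:pre}

\subsection{Moments and ternary tensors}

Let $\Pi$ be the plane $x_1+x_2+x_3=1$, and let $\Delta:=\Pi\cap\re^3_+$. Denote by $R_j$ the space of polynomials on $\Pi$ of degree at most $j$. Each of them is the restriction of a unique ternary form of degree $j$. A tensor $\mA\in\mathrm{S}^d(\re^3)$ therefore defines a linear functional on $R_d$ by
\[
L_{\mA}(x_{i_1}\cdots x_{i_d}):=\mA_{i_1\ldots i_d}.
\]
All measures in this paper are positive and have finite support. A measure $\mu$ on $\Delta$ {\it represents} $\mA$ if $L_\mA(f)=\int f\,d\mu$ for all $f\in R_d$, or equivalently if $\mA=\int v^{\otimes d}d\mu(v)$. Thus $\mA$ is CP exactly when it has a representing measure, and $\cpr(\mA)$ is the least number of atoms of such a measure. Every representing measure has mass $L_\mA(1)$. By compactness of $\Delta$, the CP tensors of cp-rank at most $N$ form a closed set.

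For a finite set $X\subset\Pi$, let $I_j(X)$ consist of the elements of $R_j$ that vanish on $X$. Put
\[
H_X(j):=\dim R_j/I_j(X),\qquad \delta_X(j):=H_X(j)-H_X(j-1),
\]
where $R_{-1}:=0$.

\begin{lemma}\label{lem:basic}
Let $\mu$ represent $\mA$, and let $X=\supp\mu$.
\begin{itemize}
\item[(i)] For $0\le j\le s$, we have $r_j=H_X(j)$.
\item[(ii)] Suppose that $H_X(d)=|X|$ and that every measure representing $\mA$ is supported in $X$. Then $\mu$ is the only representing measure, and $\cpr(\mA)=|X|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The number $r_j$ is the rank of the pairing $L_\mA(pq)$ on $R_j\times R_{d-j}$. Its left kernel contains $I_j(X)$. Taking $q=p$ gives the reverse inclusion.

(ii) The evaluations at the points of $X$ are linearly independent on $R_d$, so $L_\mA$ determines the weights.
\end{proof}

We call a CP ternary tensor {\it singular} if $r<\binom{s+2}2$. A nonsingular one has $h=s+1\ge2$. A CP binary tensor, padded with zeros, is represented by a measure on an edge of $\Delta$, so it has $h\le1$.

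\subsection{Some basic results for points in the plane}

We use two classical theorems. The first is a consequence of Petrovsky's inequality.

\begin{theorem}[\cite{Pet}; see \cite{BDIM,CLR,RS}]\label{thm:pet}
If a nonnegative ternary form of degree $2k$ has finitely many zeros in $\mathbb{P}^2(\re)$, then it has at most $\frac32k(k-1)+1$ of them.
\end{theorem}

\begin{theorem}[\cite{Davis}; see also \cite{BGM}]\label{thm:davis}
Let $X\subset\Pi$ be finite, so that $\sum_j\delta_X(j)=|X|$.
\begin{itemize}
\item[(i)] We have $\delta_X(j)=j+1$ if $I_j(X)=0$, and $\delta_X(j)\le\delta_X(j-1)$ otherwise.
\item[(ii)] Suppose that $I_t(X)\ne0$ and that its elements have no nonconstant common factor. Then $\delta_X(j+1)\le\max\{\delta_X(j)-1,0\}$ for all $j\ge t$.
\end{itemize}
\end{theorem}

\section{cp-decompositions of ternary tensors}\label{sc:upper}

We bound the cp-rank separately for singular and nonsingular tensors.

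\subsection{The singular case}

The first step concerns measures on a curve. Related estimates appear in \cite{dDK,RS}.

\begin{lemma}\label{lem:curve}
Let $g$ be a nonzero polynomial on $\Pi$ of degree $e$. A tensor represented by a measure on $K:=\Delta\cap\{g=0\}$ has cp-rank at most $(d+3)e/2$. If $e=1$, its cp-rank is at most $s+1$.
\end{lemma}

\begin{proof}
For $e=1$, parametrize $K$ affinely by $[0,1]$ and apply \eqref{eq:binary}. Note that $s+1\le(d+3)/2$. The bound is additive in $e$, so we may now assume that $g$ is irreducible over $\re$, that $e\ge2$, and that $K\neq\emptyset$.

Let $\beta:=|K\cap\partial\Delta|$. B\'ezout's theorem gives $\beta\le3e$. If $\beta=3e$, all these intersections are transversal and none is a vertex. Then $g$ changes sign $3e$ times along $\partial\Delta$, so $e$ is even.

Suppose that $f\in R_d$ is nonnegative on $K$ and is not divisible by $g$. At a zero of $f$ in $K\setminus\partial\Delta$, the intersection multiplicity of $f$ and $g$ is at least two. Indeed, either $g$ is singular there, or $f$ has a minimum along a smooth arc of $g=0$. Hence, if $f$ has $\beta'$ zeros in $K\cap\partial\Delta$, it has at most
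\begin{equation}\label{eq:bezout}
(de+\beta')/2
\end{equation}
zeros in $K$.

Let $\mathcal M$ be the cone generated by the evaluations at points of $K$, in the dual space of $R_d/(R_d\cap(g))$. It is closed and contains the functional $L$ of the given tensor. If $L$ is not interior to $\mathcal M$, then $L(f)=0$ for some $f$ as above, and \eqref{eq:bezout} proves the claim.

If $L$ is interior, choose $v\in K$, taking $v\in\partial\Delta$ when $\beta>0$. Subtract from $L$ the largest multiple of the evaluation at $v$ that keeps it in $\mathcal M$. The remainder annihilates some $f$ as above, and $f(v)>0$ because $L(f)>0$. By \eqref{eq:bezout}, the cp-rank is at most $de/2+1$ if $\beta=0$, and at most $(de+\beta+1)/2$ if $\beta>0$. This suffices unless $\beta=3e$. In that case $e$ is even, and rounding down gives the claim.
\end{proof}

\begin{theorem}\label{thm:sing}
Let $\mA\in\mathrm S^d(\re^3)$ be CP and singular. Then:
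\begin{itemize}
\item[(i)] $\cpr(\mA)\le r+\frac12h(h+d-2s)\le2r$.
\item[(ii)] If $h\le1$, then $\cpr(\mA)=r$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mu$ represent $\mA$. By Lemma~\ref{lem:basic}, $I_s(\supp\mu)\ne0$. Let $g$ be the greatest common divisor of this space, and put $e:=\deg g$ and $t:=s-e\ge0$. Let $X$ be the set of atoms of $\mu$ at which $g\ne0$. Then
\[
I_j(\supp\mu)=g\cdot I_{j-e}(X)\qquad(j=s-1,\,s).
\]
Counting dimensions gives
\begin{equation}\label{eq:rh}
r=es-\tfrac12e(e-3)+H_X(t),\qquad h=e+\delta_X(t).
\end{equation}
The space $I_t(X)$ is nonzero and has no common factor. So Theorem~\ref{thm:davis}(ii) yields
\begin{equation}\label{eq:X}
|X|\le H_X(t)+\binom{h-e}2 .
\end{equation}

(i) Apply Lemma~\ref{lem:curve} to the part of $\mu$ on $g=0$, and keep the atoms in $X$. By \eqref{eq:rh} and \eqref{eq:X},
\[
\cpr(\mA)-r\le\tfrac12e(e+d-2s)+\binom{h-e}2\le\tfrac12h(h+d-2s).
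\]
By Theorem~\ref{thm:davis}(i), the function $\delta_{\supp\mu}$ increases by at most one at each step. Its value at $s$ is $h$. Hence $r\ge h(h+1)/2$, which gives the second inequality.

(ii) Here $e\le1$ and $|X|=H_X(t)$. The part of $\mu$ on $g=0$ can be replaced by at most $e(s+1)$ atoms, and $e(s+1)+H_X(t)=r$ by \eqref{eq:rh}.
\end{proof}

\subsection{The nonsingular case}

The next bound holds for all CP ternary tensors. Its proof carries the optimization argument of \cite{RS} over to the triangle.

\begin{pro}\label{pro:all}
Every CP tensor $\mA\in\mathrm S^d(\re^3)$ satisfies
\[
\cpr(\mA)\le\tfrac38(d+1)(d+2)+1 .
\]
If $\mA$ is nonsingular, this bound is at most $3r$.
\end{pro}

\begin{proof}
By closedness, it is enough to prove the bound for interior points $\mA$ of the CP cone. Put $D:=d+1$. Let $\phi\in R_D$ be the equation of a union of $D$ lines, no two of them parallel and none parallel to an edge of $\Delta$. For a CP tensor $\mB$, let $\Theta(\mB)$ be the minimum of $\int\phi\,d\mu$ over its representing measures. The minimum exists because the convex hull of $\{(v^{\otimes d},\phi(v)):v\in\Delta\}$ is compact.

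The function $\Theta$ is convex and positively homogeneous. A subgradient at $\mA$ gives $p\in R_d$ such that $L_\mB(p)\le\Theta(\mB)$ for all CP tensors $\mB$, with equality at $\mA$. Taking $\mB=v^{\otimes d}$ shows that $f:=\phi-p$ is nonnegative on $\Delta$. A minimizing measure for $\mA$ is supported on the zeros of $f$.

By the choice of $\phi$, the polynomial $f$ is squarefree and does not vanish identically on any edge. Its zeros in the interior of $\Delta$ are singular points of a reduced curve. Hence $f$ has finitely many zeros in $\Delta$. Suppose that $n_2$ of them are interior, $n_1$ lie on open edges, and $n_0$ are vertices. Regard $f$ as a form of degree $D$, and apply Theorem~\ref{thm:pet} to $f(x_1^2,x_2^2,x_3^2)$. This gives
\[
4n_2+2n_1+n_0\le\tfrac32D(D-1)+1 .
\]
Counting roots on the three edges gives $2n_1+2n_0\le3D$, and clearly $n_0\le3$. The sum of these three inequalities is
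\[
4(n_2+n_1+n_0)\le\tfrac32D(D+1)+4,
\]
which is the stated bound.

Finally, $d\le2s+1$ and $s\ge1$, so the bound is at most
$\frac32s^2+\frac{15}4s+\frac{13}4\le3\binom{s+2}2$.
\end{proof}

\section{The maximal cp-rank}\label{sc:max}

We now construct nonnegative polynomials with as many zeros as Theorem~\ref{thm:pet} allows. The construction follows the identity
\begin{equation}\label{eq:count}
\tfrac32k(k-1)+1=k+\sum_{m=1}^{k-1}(3m-1).
\end{equation}
There will be $k$ zeros on a line, and a cluster of $3m-1$ zeros for each $m$.

\subsection{A local model}

Put $\re^*:=\re\setminus\{0\}$.

\begin{lemma}\label{lem:model}
Let $m\ge1$. For every $\lambda<1$ sufficiently close to $1$, there are monic real polynomials $a$ and $b$, of degrees $m$ and $2m$, such that
\begin{equation}\label{eq:model}
\Phi(\xi,\eta):=\eta^2+\eta^{-2}-2\lambda\,a(\xi)(\eta+\eta^{-1})+b(\xi)
\end{equation}
has the following properties.
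\begin{itemize}
\item[(i)] It is nonnegative on $\re\times\re^*$ and has exactly $3m-1$ zeros there. Its Hessian is positive definite at each zero.
\item[(ii)] Every real function on the zero set is the restriction of a unique polynomial $p(\xi)+q(\xi)\eta$ with $\deg p\le2m-1$ and $\deg q\le m-2$. (For $m=1$ this means $q=0$.)
\end{itemize}
\end{lemma}

\begin{proof}
Let $P(\xi):=\prod_{i=2}^m(i-\xi)$, which is positive on $[-1,1]$. For a polynomial $\alpha$ of degree at most $m$ and $\eps\in\re$, define
\[
\psi(\theta):=\alpha(\cos\theta)+\eps P(\cos\theta)\sin\theta .
\]
Let $T_m$ be the Chebyshev polynomial. At $(\alpha,\eps)=(2T_m,0)$ we have $\psi=2\cos m\theta$. For nearby $(\alpha,\eps)$, the function $\psi$ therefore has exactly $2m$ critical points on the circle, one near each multiple of $\pi/m$. They are nondegenerate and depend smoothly on $(\alpha,\eps)$.

For $0\le j\le m$, let $\theta_j$ be the critical point near $(-1)^jj\pi/m$. At $(2T_m,0)$, the derivative of $\psi(\theta_j)$ in a direction $\dot\alpha$ is $\dot\alpha(\cos(j\pi/m))$. These $m+1$ functionals are linearly independent. The implicit function theorem gives $\alpha=\alpha_\eps$, smooth in $\eps$ and equal to $2T_m$ at $\eps=0$, such that
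\[
\psi(\theta_j)=2(-1)^j\qquad(0\le j\le m).
\]

Take $\eps>0$ small. The remaining critical points are points $\theta_j'$ near $-\theta_j$, for $0<j<m$. Since $(-1)^j\sin\theta_j'<0$, and since $\theta_j$ maximizes $(-1)^j\psi$ on a fixed neighborhood of $(-1)^jj\pi/m$, we have
\[
0<(-1)^j\psi(\theta_j')<(-1)^j\psi(-\theta_j')\le2 .
\]
Thus $|\psi|\le2$, with equality exactly at $\theta_0,\ldots,\theta_m$. Moreover, $\sin\theta_j\ne0$ for all $j$, because $\psi'(0)$ and $\psi'(\pi)$ are nonzero.

Write $w:=\eta+\eta^{-1}$, so that $|w|\ge2$, and set
\begin{equation}\label{eq:Psi}
\Psi(\xi,\eta):=(w-\alpha(\xi))^2+\eps^2(\xi^2-1)P(\xi)^2 .
\end{equation}
We verify (i) and (ii) for $\Psi$, and then rescale.

(i) On the strip $|\xi|\le1$ we have
\[
\Psi(\cos\theta,\eta)=(w-\psi(\theta))\,(w-\psi(-\theta)).
\]
Each factor is zero or has the sign of $w$. So $\Psi\ge0$ on the strip, and its zeros there are the $m+1$ points $(\cos\theta_j,(-1)^j)$. Near such a point, $(\theta,\eta)$ are smooth coordinates with $\theta$ near $\theta_j$. The first factor has a nondegenerate extremum there, and the second equals $2\eps P(\cos\theta_j)\sin\theta_j\ne0$. Hence the Hessian of $\Psi$ is positive definite.

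For $|\xi|>1$, both terms of \eqref{eq:Psi} are nonnegative. They vanish together exactly when $\xi\in\{2,\ldots,m\}$ and $w=\alpha(\xi)$. For small $\eps$ we have $\alpha(\xi)>2$ at these values of $\xi$, so each gives two values of $\eta$. At these $2(m-1)$ points the differentials of $w-\alpha$ and $P$ are independent, so the Hessian is again positive definite. The total number of zeros is $3m-1$.

(ii) Suppose that $p+q\eta$ vanishes at all zeros of $\Psi$. The pairs of zeros above $\xi=2,\ldots,m$ force $q=0$. The zeros have $2m$ distinct $\xi$-coordinates, so $p=0$ as well. Since the pairs $(p,q)$ form a space of dimension $3m-1$, the claim follows.

It remains to normalize. Let $\gamma>0$ be the leading coefficient of $\alpha_\eps$. Replacing $\xi$ by $(\gamma^2+\eps^2)^{-1/(2m)}\xi$ puts $\Psi$ in the form \eqref{eq:model}, with $a,b$ monic and
\[
\lambda=\gamma/\sqrt{\gamma^2+\eps^2}.
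\]
This number is less than $1$, is continuous in $\eps$, and tends to $1$ as $\eps\to0$. So it takes every value in some interval $(\lambda_0,1)$.
\end{proof}

\subsection{Gluing the local models}

The following construction places the $m$th model near the line $x=m$ in the $(x,y)$-plane.

\begin{con}\label{con:F}
Let $k\ge2$ and $0<\tau<1$.
\begin{itemize}
\item[Step 1] Fix one $\lambda\in(0,1)$ for which Lemma~\ref{lem:model} applies to all $m=1,\ldots,k-1$. Denote the resulting data by $a_m,b_m,\Phi_m$, and let $Z_m$ be the zero set of $\Phi_m$. Put
\[
a_0=b_0:=1,\qquad a_k(\xi):=\prod_{i=1}^k(\xi-i),\qquad b_k:=a_k^2 .
\]
These data do not depend on $\tau$.

\item[Step 2] Define nonzero real numbers $c_0,\ldots,c_k$ by
\begin{equation}\label{eq:c}
c_0=c_1=1,\qquad c_{m-1}c_{m+1}=(-1)^{m+1}\tau^{2m}c_m^2\quad(1\le m<k).
\end{equation}
For $0\le m\le k$, put
\[
\xi_m:=\frac{x-m}{\tau},\qquad Y_m:=c_my^{k-m},\qquad u_m:=\tau^mY_m .
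\]

\item[Step 3] Let $z:=(p_m,q_m)_{1\le m<k}$ be a tuple of univariate polynomials with $\deg p_m\le2m-1$ and $\deg q_m\le m-2$. Put $p_0=p_k=q_k:=0$, and define
\begin{equation}\label{eq:F}
\begin{split}
F_{\tau,z}(x,y):={}&\sum_{m=0}^k(b_m+p_m)(\xi_m)\,u_m^2\\
&+\sum_{m=1}^k a_{m-1}(\xi_{m-1})\,(q_m-2\lambda a_m)(\xi_m)\,u_{m-1}u_m .
\end{split}
\end{equation}
\end{itemize}
\end{con}

Every term of \eqref{eq:F} has degree at most $2k$ in $(x,y)$, and the coefficient of $y^{2k}$ is $1$. The dependence on $z$ is affine.

\begin{theorem}\label{thm:zeros}
For every $k\ge1$ there is a polynomial $F\in\re[x,y]$ of degree $2k$ with the following properties.
\begin{itemize}
\item[(i)] It is nonnegative on $\re^2$ and has exactly $\frac32k(k-1)+1$ real zeros.
\item[(ii)] Every real function on these zeros is the restriction of a polynomial of degree at most $2k$.
\end{itemize}
Consequently, $B_k=\frac32k(k-1)+1$.
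\end{theorem}

\begin{proof}
For $k=1$, take $F=x^2+y^2$. For $k\ge2$, we show that $F=F_{\tau,z}$ works for all small $\tau$ and a suitable $z=z(\tau)$.

\smallskip\noindent
{\it Local charts.}
Fix $1\le m<k$. On the set $y\ne0$, use the coordinates
\[
\xi:=\xi_m,\qquad \eta:=\frac{c_{m-1}\,y}{c_m\tau^m},
\]
which we call the $m$th chart. By \eqref{eq:c},
\begin{equation}\label{eq:neigh}
Y_{m-1}=\eta\,u_m,\qquad Y_{m+1}=(-1)^{m+1}\eta^{-1}u_m .
\end{equation}
The same recursion gives $Y_{j+1}/Y_j=\pm\tau^{2j}\,Y_j/Y_{j-1}$. It follows that, for $|j-m|\ge2$, the quotient $Y_j/u_m$ is $\pm\eta^{m-j}$ times a positive integer power of $\tau$.

For $j\ne m$ we have $\tau\xi_j=m-j+\tau\xi$. Therefore
\[
\tau^ja_j(\xi_j),\qquad \tau^{2j}(b_j+p_j)(\xi_j),\qquad \tau^jq_j(\xi_j)
\]
are polynomials in $\tau$, $\xi$ and $z$. Their values at $\tau=0$ are $(m-j)^j$, $(m-j)^{2j}$ and $0$, respectively. Substituting into \eqref{eq:F}, we see that $G_m:=F_{\tau,z}/u_m^2$ is a polynomial in $\tau,z,\xi,\eta,\eta^{-1}$, and that
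\begin{equation}\label{eq:limit}
G_m\big|_{\tau=0}=\Phi_m(\xi,\eta)+p_m(\xi)+q_m(\xi)\eta .
\end{equation}

\smallskip\noindent
{\it Choice of $z$.}
Around the points $\zeta\in Z_m$, choose disjoint closed discs $D_\zeta\subset\re\times\re^*$ on which the Hessian of $\Phi_m$ is positive definite. For $(\tau,z)$ near $(0,0)$, the function $G_m$ is strictly convex on $D_\zeta$ and has an interior minimizer. This minimizer and the minimum value $\kappa_\zeta(\tau,z)$ depend smoothly on $(\tau,z)$.

We have $\kappa_\zeta(0,0)=0$. By \eqref{eq:limit}, the derivative of $\kappa_\zeta$ with respect to $z$ at $(0,0)$ is
\[
z\longmapsto(p_m+q_m\eta)(\zeta).
\]
Taken over all $m$ and all $\zeta\in Z_m$, these functionals form an invertible linear map, by Lemma~\ref{lem:model}(ii). The implicit function theorem gives $z(\tau)\to0$ such that all the values $\kappa_\zeta(\tau,z(\tau))$ vanish.

Put $F:=F_{\tau,z(\tau)}$. For small $\tau>0$, this polynomial is nonnegative on each disc and has exactly one zero in it. Discs from different charts are disjoint in the $(x,y)$-plane, since those of the $m$th chart lie within $O(\tau)$ of the line $x=m$.

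\smallskip\noindent
{\it Positivity outside the discs.}
We claim that, for small $\tau$, we have $F>0$ at every point with $y\ne0$ outside the discs. Otherwise there is a sequence of triples $(\tau,x,y)$ with $\tau\to0$, $y\neq0$ and $F(x,y)\le0$, where $(x,y)$ lies in none of the discs. We pass to subsequences freely, and assume that each $\xi_m$ converges in $[-\infty,\infty]$. Call an index $m$ {\it active} if $1\le m<k$ and $\xi_m$ has a finite limit.

Put $\rho_m:=\max\{\tau,|x-m|\}$, and measure the sizes of the terms by
\[
\omega_m:=|Y_m|\rho_m^m=|u_m|\max\{1,|\xi_m|\}^m\quad(m<k),
\qquad \omega_k:=|a_k(\xi_k)u_k| .
\]
The $m$th terms of the two sums in \eqref{eq:F} are $O(\omega_m^2)$ and $O(\omega_{m-1}\omega_m)$, respectively. We also have $\rho_{m\pm1}\le\rho_m+1$, and $\omega_k\le C|Y_k|\rho_k^k$ for a constant $C\ge1$. Hence \eqref{eq:c} gives
\begin{equation}\label{eq:concave}
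\frac{\omega_{m-1}\omega_{m+1}}{\omega_m^2}\le C\Big(\tau+\frac{\tau}{\rho_m}\Big)^{2m}\qquad(1\le m<k).
\end{equation}
The right side is bounded, and it tends to zero unless $m$ is active.

Let $W:=\max_m\omega_m>0$. We may assume that each $\omega_m/W$ converges. Let $S\neq\emptyset$ be the set of indices for which the limit is positive. Then $S$ is an interval of integers. Indeed, suppose that $i$ and $j>i+1$ were successive elements of $S$. We would have $\omega_{i+1}/\omega_i\to0$ and $\omega_j/\omega_{j-1}\to\infty$, whereas \eqref{eq:concave} bounds the second ratio by a constant times the first. By \eqref{eq:concave} again, every element of $S$ other than its endpoints is active.

Suppose first that $S$ has no active element. Then $|S|\le2$. For $m\in S$, put $v_m:=a_m(\xi_m)u_m$. We have
\[
|v_m|\sim\omega_m,\qquad (b_m+p_m)(\xi_m)u_m^2\sim v_m^2,
\]
and $q_m(\xi_m)u_m=o(\omega_m)$ if $m\ge1$. For $m=0$ and $m=k$ these relations hold by definition. For the other indices they hold because $|\xi_m|\to\infty$ and $a_m,b_m$ are monic. Thus, up to an error $o(W^2)$, the value of $F$ is either $v_m^2$ or $v_{m-1}^2-2\lambda v_{m-1}v_m+v_m^2$. In both cases
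\[
F\ge(1-\lambda)\sum_{m\in S}v_m^2-o(W^2)>0
\]
eventually, which is a contradiction.

So $S$ contains an active index $m$, and $W=O(|u_m|)$. Since $x\to m$, formula \eqref{eq:neigh} gives
\[
\omega_{m-1}\sim|\eta\,u_m|,\qquad \omega_{m+1}\sim|\eta^{-1}u_m|
\]
in the $m$th chart. Both quantities are at most $W$, so $\eta$ and $\eta^{-1}$ are bounded. Hence we may assume that $(\xi,\eta)$ converges to a point $\zeta\in\re\times\re^*$. By \eqref{eq:limit}, $\Phi_m(\zeta)\le0$, so $\zeta\in Z_m$. The points of the sequence then eventually lie in $D_\zeta$. This contradiction proves the claim.

\smallskip\noindent
{\it Proof of} (i).
On the line $y=0$ we have $F=a_k(\xi_k)^2u_k^2$, where $u_k$ is a nonzero constant. This is nonnegative and has exactly $k$ zeros. Together with the zeros in the discs, we obtain the number in \eqref{eq:count}.

\smallskip\noindent
{\it Proof of} (ii).
The partial derivatives of $F_{\tau,z}$ with respect to the coordinates of $z$ have degree at most $2k$ and are divisible by $y$. Their values at the zeros in the discs form, up to nonzero row factors, the Jacobian matrix of $(\kappa_\zeta)$ with respect to $z$. This matrix is invertible for small $\tau$. So we can first interpolate on $y=0$ by a polynomial in $x$ of degree less than $k$, and then correct the remaining values with these derivatives.

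Finally, the homogenization of $F$ is nonnegative and has finitely many zeros at infinity. By Theorem~\ref{thm:pet} it has none there, and $B_k=\frac32k(k-1)+1$.
\end{proof}

\subsection{The main theorem}

Let $C_d$ be the largest cp-rank of a CP tensor in $\mathrm S^d(\re^3)$.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $s=\lfloor d/2\rfloor$.
\begin{itemize}
\item[(i)] Every CP tensor $\mA\in\mathrm S^d(\re^3)$ satisfies $r\le\cpr(\mA)\le3r$. If $h\le1$, then $\cpr(\mA)=r$.
\item[(ii)] Some CP tensor in $\mathrm S^d(\re^3)$ has cp-rank $\frac32s(s-1)+1$ and a unique representing measure.
\item[(iii)] We have
\[
\tfrac32s(s-1)+1\le C_d\le\tfrac38(d+1)(d+2)+1 .
\]
In particular, $C_d=\frac38d^2+O(d)$.
\item[(iv)] The maximum of $\cpr(\mA)/r$ over nonzero CP tensors in $\mathrm S^d(\re^3)$ tends to $3$ as $d\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Combine Theorem~\ref{thm:sing} and Proposition~\ref{pro:all}, recalling that $h\le1$ forces $\mA$ to be singular.

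(ii) Take $F$ from Theorem~\ref{thm:zeros} with $k=s$. Identify $\re^2$ affinely with $\Pi$ so that the zero set $X$ of $F$ lies in $\Delta$. Put $\mA:=\sum_{v\in X}v^{\otimes d}$. Since $F\ge0$ and $L_\mA(F)=0$, every representing measure is supported in $X$. Theorem~\ref{thm:zeros}(ii) gives $H_X(d)=|X|$, so Lemma~\ref{lem:basic}(ii) applies.

(iii) This follows from (ii) and Proposition~\ref{pro:all}.

(iv) The tensor in (ii) has $r\le\binom{s+2}2$. So the maximum is at least $\big(3s(s-1)+2\big)/\big((s+1)(s+2)\big)$. By (i), it is at most $3$.
\end{proof}

\section{Examples}\label{sc:ex}

\begin{example}
The first bound in Theorem~\ref{thm:sing}(i) is attained for every even $h$ with $2\le h\le s$. The case $h=0$ is covered by Theorem~\ref{thm:sing}(ii).

Enlarge the incircle of $\Delta$ slightly, so that it crosses each edge twice. Choose $s-1$ general lines $\ell_i=0$, each meeting this circle at two interior points of $\Delta$. If $d$ is even, replace the last line by a tangent at a general point of the circle interior to $\Delta$, with $\ell_{s-1}\ge0$ on the circle. Take $h/2$ general small translates of the circle parallel to the last line, and let $g$ be the product of their equations.

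Let $X$ be the intersection of $g=0$ with the $s+2$ lines consisting of the three edges and the $\ell_i$. Each circle contains $d+3$ points of $X$, and no point of $X$ lies on two circles or on two lines. Put $\mA:=\sum_{v\in X}v^{\otimes d}$. By B\'ezout's theorem, $I_j(X)=gR_{j-h}$ for $j=s-1,s$. Thus $r=hs-\frac12h(h-3)$, and $r_s-r_{s-1}$ is indeed $h$.

Define
\[
f:=x_1x_2x_3\,(\ell_1\cdots\ell_{s-2})^2\,\ell_{s-1}^{\,1+d-2s}\in R_d .
\]
This polynomial is nonnegative on $\Delta\cap\{g=0\}$, and its zero set there is $X$. Since $L_\mA(g^2)=L_\mA(f)=0$, every representing measure is supported in $X$.

Given $v\in X$, multiply the equations of all the circles and lines that miss $v$. The product is nonzero at $v$ and at no more than one other point of $X$. One further linear factor removes that point. The total degree is at most $(h-2)+(s+1)+1\le d$, so $H_X(d)=|X|$. By Lemma~\ref{lem:basic}(ii),
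\[
\cpr(\mA)=\tfrac12h(d+3)=r+\tfrac12h(h+d-2s).
\]
\end{example}

\begin{example}
For $d=20$, Theorem~\ref{thm:main}(ii) gives a tensor of cp-rank $136$, while $r\le66$. So the estimate $\cpr(\mA)\le2r$ fails for nonsingular tensors. For $d=100$, Theorem~\ref{thm:main}(iii) gives $3676\le C_{100}\le3864$, while $r\le1326$.
\end{example}

\section{Conclusion}\label{sc:con}

In dimension two the flattening rank equals the cp-rank. In dimension three it determines the cp-rank up to a factor $3$, and no smaller factor works. The largest cp-rank is asymptotically three quarters of $\dim\mathrm S^d(\re^3)$. The proof also gives, in every even degree, the exact largest finite number of real zeros of a nonnegative ternary form.

We have not determined the linear term of $C_d$. The tensors in Theorem~\ref{thm:main}(ii) make no use of the boundary of the triangle, so there may be room to increase the lower bound. Nor have we extended the membership test or the classification of unique decompositions in \cite{FNZ} to ternary tensors.

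\end{document}
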